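\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\D}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\oQ}{\overline Q}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A LEDOUX--TALAGRAND CRITERION AND WORST-CASE TAILS}

{\bf IN THE BOUNDED LAW OF THE ITERATED LOGARITHM}

{\bf FOR STATIONARY MARTINGALES WITH A GIVEN ONE-STEP LAW}

\vspace{4mm}
{\sc Abstract.}
\end{center}

Fix a separable Banach space and the distribution $\Pi$ of the conditional law of one increment given the past. We find a necessary and sufficient condition for all stationary ergodic martingale difference sequences with this $\Pi$ to obey the bounded Law of the Iterated Logarithm (LIL). When $\Pi$ is a point mass, it is the condition of Ledoux and Talagrand for independent summands.

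We also bound from both sides the largest tail, over this class, of the supremum of the normalized sums. The two bounds have the same order under a doubling condition. When only a symmetric marginal law is prescribed, we find the largest weak moments of all orders $p\ge3$ up to absolute constants.

The criterion is specialized to 2-smooth spaces and to mixed Lebesgue spaces with finite exponents. Examples show that the conditions for independent summands do not suffice for martingales.

\section{Notations. Statement of problem.}

{\bf 1.} Throughout, $(B,\|\cdot\|)$ is a real separable Banach space and $\D=\{1,2,4,8,\ldots\}$. The letter $C$ stands for constants that depend only on their subscripts, unless stated otherwise. For $t\ge1$ put
$$
L(t)=\log\log(t+e^e-1),\qquad b(t)=\sqrt{tL(t)}.
$$
Since $0\le tL'(t)\le L(t)/2$, we have
\[
b(1)=1,\qquad s^{1/2}b(t)\le b(st)\le s^{3/4}b(t),\quad s,t\ge1. \tag{1.1}
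\]
For random vectors $\xi=\xi_1,\xi_2,\ldots$ in $B$ write
$$
S(n)=\sum_{k\le n}\xi_k,\qquad M=\sup_{n\ge1}\frac{\|S(n)\|}{b(n)},\qquad Q(u)=\PP(M>u).
$$
The {\it bounded LIL} is the assertion that $M<\infty$ a.s.

{\bf 2.} Let $\cP$ be the set of centered laws on $B$ with a finite first moment. With the Kantorovich distance it is a Polish space, in which the finitely supported laws are dense. Let $\Pi$ be a probability on $\cP$ such that $\iint\|y\|\,\nu(dy)\Pi(d\nu)<\infty$.

The class $\cM(\Pi)$ consists of the stationary ergodic sequences $(\nu_k,\xi_k)_{k\ge1}$ in $\cP\times B$ for which
$$
{\rm Law}(\nu_k)=\Pi,\qquad {\rm Law}(\xi_k\mid\cF_{k-1})=\nu_k,
$$
where $\cF_{k-1}$ is generated by $\nu_1,\xi_1,\ldots,\xi_{k-1},\nu_k$. We write $\E_k=\E(\cdot\mid\cF_k)$. The law of $\xi$ is the barycenter $\mu=\int\nu\,\Pi(d\nu)$.

Every stationary ergodic martingale difference sequence lies in such a class: extend it to negative times and let $\nu_k$ be the law of $\xi_k$ given the whole past. If $\Pi=\delta_\mu$, the class contains only the i.i.d. sequence.

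{\bf The problem is to decide for which $\Pi$ the bounded LIL holds throughout $\cM(\Pi)$, and to estimate from both sides the function}
$$
\oQ(u)=\sup_{\cM(\Pi)}Q(u).
$$

{\bf 3.} Ostrovsky and Sirota \cite{OS} asked for exact estimates of $Q(u)$, mainly in mixed Lebesgue spaces. They proposed upper bounds in terms of moments of one summand, for independent vectors and for stationary martingale differences. Their question is our starting point.

For centered i.i.d. vectors, Ledoux and Talagrand \cite{LT}, \cite[Chapter 8]{LTbook} proved that the bounded LIL holds if and only if
\[
\E\frac{\|\xi\|^2}{L(1+\|\xi\|)}<\infty,\qquad
\sup_{\|f\|\le1}\E f(\xi)^2<\infty,\qquad
\sup_n\frac{\E\|S(n)\|}{b(n)}<\infty. \tag{1.2}
\]
Here $f\in B^*$. The last condition may be replaced by boundedness in probability. See Einmahl and Li \cite{EL} for other norming sequences.

For stationary ergodic martingale differences, a finite second moment suffices on the line (Stout \cite{St}) and in 2-smooth spaces (Cuny \cite{Cu1}). Cuny \cite{Cu2} also treated pregaussian differences in $L_p$, $1\le p<2$. The introduction of \cite{Cu1} raises two questions: whether the i.i.d. criterion remains true for martingales in 2-smooth spaces, and what holds outside these spaces. We know of no earlier counterpart of (1.2) for martingales in a general Banach space.

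{\bf 4. Three characteristics of $\Pi$.} Put $\sigma^2(\nu)=\sup_{\|f\|\le1}\int f^2d\nu$ and
$$
J(u)=\sum_{n\ge1}\PP(\|\xi\|>ub(n)),\qquad
V(u)=u^{-2}\int_{\{\sigma>u\}}\sigma^2(\nu)\,\Pi(d\nu).
$$
The third characteristic measures how well the norm can be smoothed. Let $\cU(r)$ be the set of convex functions $U$ on $B$ with $\|x\|\le U(x)\le\|x\|+r$. Such functions are 1-Lipschitz. Put
$$
\omega(U,\nu)=\sup_{x\in B}\Big[\int U(x+y)\,\nu(dy)-U(x)\Big],
$$
which is 1-Lipschitz in $\nu$, and
\[
G(u)=\inf\int\sup_{n\in\D}\Big(\frac{n\,\omega(U_n,\nu)}{ub(n)}-1\Big)_+\Pi(d\nu). \tag{1.3}
\]
The infimum is over all choices of $U_n\in\cU(ub(n))$, $n\in\D$. Equivalently, $G(u)=\inf\int\phi\,d\Pi$ over the Borel functions $\phi:\cP\to[0,\infty]$ for which there are
\[
U_n\in\cU(ub(n))\quad\hbox{with}\quad
\omega(U_n,\nu)\le\frac{ub(n)}{n}\,(1+\phi(\nu)),\quad n\in\D,\ \nu\in\cP. \tag{1.4}
\]
Finally, set
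$$
H=J+V+G.
$$
Each of the three terms is nonincreasing, and tends to zero at infinity if it is finite somewhere. For $G$, note that if $\phi$ satisfies (1.4) at level $u$, then $((1+\phi)/s-1)_+$ does so at level $su$, $s\ge1$.

{\bf 5.} We use two classical facts. If $w_k\ge0$ is stationary and $w^*=\sup_n n^{-1}\sum_{k\le n}w_k$, the maximal ergodic theorem gives
\[
t\,\PP(w^*>t)\le\E\, w_1 1_{\{w^*>t\}}. \tag{1.5}
\]
For real centered i.i.d. variables, $\limsup|S(n)|/b(n)=(2\E\xi^2)^{1/2}$ a.s., also when the variance is infinite (Hartman--Wintner and Strassen; see \cite{LTbook}).

Several of our tools have well-known origins. The function in Lemma 2.3 follows Pisier's renorming construction \cite{Pi} and Burkholder's method; see also \cite{FRS}. The pathwise reduction to a real martingale is used by Rakhlin and Sridharan \cite{RS}. The good-$\lambda$ argument is that of \cite{Bu}, and inequalities of Fuk--Nagaev type are applied to the LIL in \cite{EL}. The main new point is Step 6 below. There a single linear program, involving all time scales, yields both the functions $U_n$ and a nearly extremal stationary martingale.

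\section{Main result: a criterion and two-sided tail estimates.}

{\bf Theorem 2.1.} {\it Let $B$ and $\Pi$ be as in Section 1. For all $u>0$ and $p\ge2$,}
\[
\frac1{36}\min(1,H(8u))\le\oQ(u)\le C_p\sup_{0<t\le u}\,(t/u)^p\min(1,H(t)). \tag{2.1}
\]
{\it The bounded LIL holds for every sequence in $\cM(\Pi)$ if and only if $H(u)<\infty$ for some $u$, that is, if and only if}
\[
\E\frac{\|\xi\|^2}{L(1+\|\xi\|)}<\infty,\qquad
\int\sigma^2d\Pi<\infty,\qquad G(u)<\infty\ \hbox{ for some }u. \tag{2.2}
\]
{\it Otherwise $\cM(\Pi)$ contains a sequence with $M=\infty$ a.s.}

In particular, suppose that $0<H(t/2)\le KH(t)<\infty$ for some $K$ and all large $t$. Taking $2^p\ge K$, we get $\oQ(u)\asymp H(u)$ as $u\to\infty$.

{\bf Proof.} Steps 1--3 give the upper estimate, Steps 4--6 the lower estimate, and Step 7 the criterion.

{\bf Step 1. Lemma 2.1.} {\it Let $q\ge3$.}

(a) {\it If $R_k\ge0$ are bounded and adapted, then}
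$$
\E\Big(\sum_{k\le n}(R_k-2\E_{k-1}R_k)\Big)_+^q\le C_q\sum_{k\le n}\E R_k^q.
$$

(b) {\it Let $N_m=\sum_{k\le m}\Delta_k$ be a real martingale with bounded differences, and let $\Sigma_m=\sum_{k\le m}\E_{k-1}\Delta_k^2$. If $z>0$ and $z^2\ge2v>0$, then}
$$
\PP(\exists m\le n:\ |N_m|>2z,\ \Sigma_m\le v)\le C_q\Big[e^{-z^2/(4v)}+z^{-q}\sum_{k\le n}\E|\Delta_k|^q\Big].
$$

{\bf Proof of Lemma 2.1.} The function $h(x)=x_+^q$ satisfies, for all real $x$,
\begin{align*}
h(x+y)&\le h(x)+2h'(x)y+C_qy^q,\qquad y\ge0, \tag{2.3}\\
h(x+y)&\le h(x)+h'(x)y+h''(x)y^2+C_q|y|^q,\qquad y\in\mathbb R. \tag{2.4}
\end{align*}
Indeed, if $0\le y\le c_qx$ with $c_q$ small, then $h'$ and $h''$ at most double on $[x,x+y]$. For the other $y\ge0$ we have $h(x+y)\le C_qy^q$. For $y<0$, use the monotonicity of $h''$.

Let $a=\E_{k-1}R_k$. By (2.3) and convexity,
$$
\E_{k-1}h(x-2a+R_k)-C_q\E_{k-1}R_k^q\le h(x-2a)+2ah'(x-2a)\le h(x).
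$$
Induction gives (a).

For (b), let $g$ be standard normal and $F(x,t)=\E h(x-z+\sqrt{2t}\,g)$. This function inherits (2.4) in the variable $x$. Also $\partial_tF=\partial_x^2F$, and this derivative is nondecreasing in $t$ because $h''$ is convex. Hence $F(x,t)+s\,\partial_x^2F(x,t)\le F(x,t+s)$. On $\{\Sigma_k\le v\}$ it follows that
$$
\E_{k-1}F(N_k,v-\Sigma_k)\le F(N_{k-1},v-\Sigma_{k-1})+C_q\E_{k-1}|\Delta_k|^q.
$$
Stop when $N_m>2z$, or just before $\Sigma_m$ exceeds $v$, or at time $n$. For $x>2z$, Jensen's inequality gives $F(x,t)\ge z^q$. With $K=z^2/(2v)\ge1$ we have $x_+^q\le C_qe^{Kx}$, so that $z^{-q}F(0,v)\le C_qe^{-K/2}$. Apply the same argument to $-N$. $\Box$

{\bf Step 2.} Fix a sequence in $\cM(\Pi)$ and put
\[
J_q(t)=\sum_{k\ge1}\E\min\Big(1,\frac{\|\xi\|}{tb(k)}\Big)^q=q\int_0^1s^{q-1}J(st)\,ds. \tag{2.5}
\]

{\bf Lemma 2.2.} {\it Let $f_k$ be $\cF_{k-1}$-measurable functionals of norm at most one. Put $N_m=\sum_{k\le m}f_k(\xi_k)$ and $Z=\sup_m|N_m|/b(m)$. For $q\ge3$ and $\varepsilon>0$ there is $\delta=\delta(q,\varepsilon)\in(0,1/2]$ such that, for all $\lambda>0$,}
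\[
\PP(Z>5\lambda)\le\varepsilon\,\PP(Z>\lambda)+\min(1,V(\delta\lambda/2))+C_qJ_q(\lambda). \tag{2.6}
\]

{\bf Proof of Lemma 2.2.} Let $w_k=\sigma^2(\nu_k)$. Applying (1.5) to $w_k1_{\{w_k>\delta^2\lambda^2/4\}}$, we get $\PP(w^*>\delta^2\lambda^2)\le V(\delta\lambda/2)$. Also $J\le J_q$. So it is enough to consider the event
$$
E=\{Z>5\lambda,\ \ w^*\le\delta^2\lambda^2,\ \ \|\xi_k\|\le\lambda b(k)\hbox{ for all }k\}.
$$
Let $\kappa$ be the first $m$ with $|N_m|>\lambda b(m)$. On $E$ we have $|N_\kappa|\le2\lambda b(\kappa)$, and therefore
\[
|N_m-N_\kappa|>3\lambda b(m)\quad\hbox{for some }m>\kappa. \tag{2.7}
\]
Let $\eta_k=f_k(\xi_k)1_{\{|f_k(\xi_k)|\le\lambda b(k)\}}$ and $\Delta_k=\eta_k-\E_{k-1}\eta_k$. Then $|\E_{k-1}\eta_k|\le w_k/(\lambda\sqrt k)$. On $E$, summation by parts bounds the sum of these quantities over $k\le m$ by $2\delta^2\lambda\sqrt m\le\lambda b(m)$. Take $m$ from (2.7) and $n\in\D$ with $n\le m<2n$. Then
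$$
\Big|\sum_{\kappa<k\le m}\Delta_k\Big|>2\lambda b(n),\qquad
\sum_{k\le m}\E_{k-1}\Delta_k^2\le2n\delta^2\lambda^2.
$$
Apply Lemma 2.1(b) conditionally on $\cF_\kappa$ and sum over $n$:
$$
\PP(E)\le C_q\,\PP(\kappa<\infty)\sum_{n\in\D}e^{-L(n)/(8\delta^2)}
+C_q\sum_{k\ge1}\E|\Delta_k|^q\sum_{n\in\D,\ n>k/2}(\lambda b(n))^{-q}.
$$
The first series tends to zero with $\delta$. By (1.1), the second term is at most $C_qJ_q(\lambda)$. $\Box$

{\bf Step 3. The upper estimate.} Let $\phi$ and $U_n$ satisfy (1.4) at a level $t$. Split the positive integers into the blocks $I_n=(n/2,n]$, $n\in\D$. For $k\in I_n$ let $x_k=\sum_{i\in I_n,\,i<k}\xi_i$, and let $f_k$ be a subgradient of $U_n$ at $x_k$. It can be chosen measurably, because the dual ball is weak$^*$ compact and metrizable and the subdifferential has a closed graph. Put
$$
R_k=U_n(x_k+\xi_k)-U_n(x_k)-f_k(\xi_k).
$$
Then $0\le R_k\le2\|\xi_k\|$ and $\E_{k-1}R_k\le\omega(U_n,\nu_k)$. Telescoping in each block gives
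$$
\|S(m)\|\le\sum_{n\in\D,\ n<2m}\Big(tb(n)+\sum_{k\in I_n}R_k\Big)+N_m.
$$
By (1.1), $\sum_{n\in\D,\,n<2m}b(n)\le7b(m)$. Consequently,
\[
Q(43t)\le\PP\Big(\exists n\in\D:\ \sum_{k\in I_n}R_k>5tb(n)\Big)+\PP(Z>t). \tag{2.8}
\]
By (1.5), outside an event of probability at most $\int\phi\,d\Pi$, all the averages $n^{-1}\sum_{k\le n}\phi(\nu_k)$ are at most one. In that case $\sum_{k\in I_n}\E_{k-1}R_k\le2tb(n)$ for every $n$. Apply Lemma 2.1(a) and Markov's inequality to $\min(R_k,tb(n))$, $k\in I_n$, and add the probabilities of the events $\{R_k>tb(n)\}$. We obtain
\[
Q(43t)\le\min\Big(1,\int\phi\,d\Pi\Big)+C_qJ_q(t)+\PP(Z>t). \tag{2.9}
\]

Now fix $u$ and $p$. Let $q=p+1$ and $a^p=\sup_{t\le u}t^p\min(1,H(t))$. We may assume $0<a<u$. Then $J(t)\le(a/t)^p$ for $a<t\le u$, and hence $J(a)\le1$. For an integer $K\ge1$, the inequality $b(K^2n)\ge Kb(n)$ gives $J(a/K)\le K^2(1+J(a))$. Thus, for all $t\le u$,
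$$
J(t)\le8(a/t)^p,\qquad J_q(t)\le8q(a/t)^p.
$$
Take $\varepsilon=5^{-p}/2$ in (2.6). The finite number $A=\sup_{t\le u}t^p\PP(Z>t)$ then satisfies $A\le A/2+C_pa^p$, whatever the $f_k$ are. Use (2.9) with $t=u/43$ and minimize over $\phi$. This gives $Q(u)\le C_p(a/u)^p$.

{\bf Step 4. Lower estimates by $J$ and $V$.} Let $\oQ_0(u)$ be the supremum of $Q(u)$ over the members of $\cM(\Pi)$ that are mixing in the sense of ergodic theory. We prove the lower estimate for $\oQ_0\le\oQ$.

First take the pairs $(\nu_k,\xi_k)$ independent. Since $\|\xi_n\|\le2Mb(n)$,
\[
\oQ_0(u)\ge1-e^{-J(2u)}\ge\tfrac12\min(1,J(2u)). \tag{2.10}
\]

Next suppose that $A=\{\sigma>u\}$ has positive measure. Fix $K>u$ and put
$$
s=\min(\sigma,K),\qquad a=u^{-2}\int_As^2d\Pi,\qquad c=\min(1,1/a).
$$
Let $\Pi'$ be the probability proportional to $\Pi-c1_A\Pi$. Choose a {\it regime} $\nu$ according to the measure $cu^{-2}s^21_A\Pi$, whose mass is $\min(1,a)$. With the remaining probability choose the idle regime.

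In regime $\nu$, each $\nu_k$ independently equals $\nu$ with probability $u^2/s^2(\nu)$, and is otherwise drawn from $\Pi'$. In the idle regime it is always drawn from $\Pi'$. Then $\xi_k$ is drawn from $\nu_k$. The law of $\nu_k$ is $c1_A\Pi+(1-c\Pi(A))\Pi'=\Pi$. Given a regime $\nu$, the $\xi_k$ are centered and i.i.d. with weak variance at least $u^2$, so $M>u$ a.s.

To obtain a mixing sequence, redraw the regime at each step with probability $\varepsilon$. The event $\{M>u\}$ is an increasing union of events that depend on finitely many steps. Letting $\varepsilon\to0$ and then $K\to\infty$, we get
\[
\oQ_0(u)\ge\min(1,V(u)). \tag{2.11}
\]

{\bf Step 5. Strategies and convex functions.} A {\it strategy} over $\mathcal C\subset\cP$ is a measurable rule which, given $Y_1,\ldots,Y_{k-1}$, either stops or selects a law $\alpha_k\in\mathcal C$ and draws $Y_k$ from it. It uses finitely many laws, and its number of steps $\tau$ is bounded. Write $D=\|\sum_{k\le\tau}Y_k\|$.

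{\bf Lemma 2.3.} {\it Let $c:\mathcal C\to[0,\infty)$. There is $U\in\cU(r)$ with $\omega(U,\alpha)\le c(\alpha)$ on $\mathcal C$ if and only if every strategy over $\mathcal C$ satisfies}
$$
\E D\le r+\E\sum_{k\le\tau}c(\alpha_k).
$$

{\bf Proof of Lemma 2.3.} Necessity follows by telescoping. For sufficiency put
$$
U(x)=\sup\E\Big[\Big\|x+\sum_{k\le\tau}Y_k\Big\|-\sum_{k\le\tau}c(\alpha_k)\Big],
$$
with the supremum over all strategies, including the one with $\tau=0$. Clearly $U\in\cU(r)$.

Fix $x$ and $\alpha\in\mathcal C$. Cover all but $\varepsilon$ of the mass of $\alpha$ by finitely many disjoint sets of diameter at most $\varepsilon$, and pick a point $y$ in each. Draw $Y_1$ from $\alpha$. If it falls in one of the sets, continue with a strategy that is $\varepsilon$-optimal at $x+y$; otherwise stop. This shows that
$$
U(x)\ge\int U(x+y)\,\alpha(dy)-c(\alpha)-(3+r)\varepsilon. \qquad\Box
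$$

{\bf Step 6. The lower estimate by $G$.} Fix $u$ and put $r_n=ub(n)$. For $m\ge1$ choose finitely many disjoint Borel sets $A_i\subset\cP$ and finitely supported laws $\alpha^{(i)}\in\cP$ such that
$$
\pi_i:=\Pi(A_i)>0,\qquad\sum_i\pi_i\ge1-2^{-m},
$$
and every law in $A_i$ is within distance $4^{-m}$ of $\alpha^{(i)}$.

A {\it trial} $T$ consists of a scale $n\in\D$, $n\le2^m$, and a strategy over $\{\alpha^{(i)}\}$ with $1\le\tau\le n$. There are finitely many trials. Let $c_i(T)$ be the mean number of times that $T$ uses $\alpha^{(i)}$, and put $g(T)=(n/r_n)\,\E(D-r_n)_+$. Linear programming duality gives
\begin{align*}
\gamma_m&:=\min\Big\{\sum_i\pi_i\phi_i:\ \phi_i\ge0,\ \ \sum_ic_i(T)\phi_i\ge g(T)\ \hbox{ for all }T\Big\}\\
&\phantom{:}=\max\Big\{\sum_T\lambda_Tg(T):\ \lambda_T\ge0,\ \ \sum_T\lambda_Tc_i(T)\le\pi_i\ \hbox{ for all }i\Big\}.
\end{align*}
The first problem is feasible because $\sum_ic_i(T)\ge1$.

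{\bf A.} {\it A minimizer gives the functions $U_n$.} Let $n\in\D$, $n\le2^m$. Cut an arbitrary strategy over $\{\alpha^{(i)}\}$ into consecutive pieces of $n$ steps, the last possibly shorter. There are at most $1+\tau/n$ pieces, and each is a trial given its past. Use $D\le r_n+(D-r_n)_+$ on each piece. For the whole strategy this gives
$$
\E D\le r_n+\frac{r_n}{n}\,\E\sum_{k\le\tau}(1+\phi_{i_k}),
$$
where $\alpha_k=\alpha^{(i_k)}$. Let $\phi^m$ equal $\phi_i$ on $A_i$ and zero elsewhere. By Lemma 2.3 there is $U_n^m\in\cU(r_n)$ with
$$
\omega(U_n^m,\nu)\le\frac{r_n}{n}(1+\phi^m(\nu))+4^{-m},\qquad\nu\in\bigcup_iA_i.
$$
By the Borel--Cantelli lemma, $\Pi$-almost every $\nu$ lies in this union for all large $m$. The functions $U_n^m$ are 1-Lipschitz and $B$ is separable. So, along a subsequence, they converge pointwise to some $U_n\in\cU(r_n)$ for every $n$. By dominated convergence, $\omega(U_n,\nu)\le\liminf\omega(U_n^m,\nu)$ along this subsequence. Fatou's lemma in (1.3) now gives
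\[
G(u)\le\limsup_m\gamma_m. \tag{2.12}
\]

{\bf B.} {\it A maximizer gives a stationary martingale.} Suppose $\gamma_m>0$, and let $\Lambda=\sum_T\lambda_T$. Note that $\sum_T\lambda_T\E_T\tau\le1$, where $\E_T$ refers to the trial $T$.

An {\it active step of type $i$} draws $\nu$ from $\Pi(\cdot\mid A_i)$. It then draws $(\xi,Y)$ from an optimal coupling of $\nu$ and $\alpha^{(i)}$, which can be chosen measurably in $\nu$ \cite[Corollary 5.22]{Vi}. An {\it idle step} draws $\nu$ from a law $\Pi'$, specified below, and then $\xi$ from $\nu$. We concatenate independent cycles, each with three parts.

\begin{enumerate}
\item Select $T$ with probability $\lambda_T/\Lambda$ and run it with active steps, its decisions being based on the $Y$'s. Let $D'$ be the norm of the sum of the $\xi$'s so obtained.
\item Make $\ell$ idle steps, where $\ell=\lceil nD'/r_n\rceil$ if $D'>r_n$, and $\ell=0$ otherwise.
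\item Make an independent geometric number of further idle steps.
\end{enumerate}

We have $\E_T|D-D'|\le4^{-m}\E_T\tau$ and $n/r_n\le2^m/u$. Hence
\[
\gamma':=\sum_T\lambda_T\E_T\ell\ \ge\ \gamma_m-2^{-m}/u, \tag{2.13}
\]
and $\gamma'$ is finite. The first two parts have mean length at most $(1+\gamma')/\Lambda$. Choose the third so that the mean length of a cycle is $(2+\gamma')/\Lambda$.

Active steps of type $i$ then have frequency $a_i=\sum_T\lambda_Tc_i(T)/(2+\gamma')\le\pi_i/2$. Take $\Pi'$ proportional to $\Pi-\sum_ia_i\Pi(\cdot\mid A_i)$. The cycle length is aperiodic with a finite mean, so this regenerative process has a stationary version, which is mixing. In that version $\nu_k$ has law $\Pi$, and $\xi_k$ has law $\nu_k$ given $\nu_k$ and the past. Thus it belongs to $\cM(\Pi)$.

{\bf C.} {\it This martingale has a large supremum.} Call a time $t$ {\it bad} if
$$
\sup_k\|\xi_{t+1}+\cdots+\xi_{t+k}\|/b(k)>u/8.
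$$
Consider a cycle with $\ell>0$ whose active part occupies $(s-\tau,s]$. We claim that every integer $t\in[s-2\ell,s-\ell)$ is bad. Since $\tau\le n\le\ell$, we have $t<s-\tau$. One of the sums over $(t,s-\tau]$ and $(t,s]$ has norm at least $D'/2$. Each has at most $2\ell$ terms, and
$$
b(2\ell)<b(4nD'/r_n)\le4D'/u.
$$
This proves the claim.

Take finitely many such cycles, with parameters $s_j,\ell_j$. The intervals $[s_j,s_j+\ell_j)$ are disjoint, because of the second part of each cycle. From the intervals $E_j=[s_j-2\ell_j,s_j-\ell_j)$ select a disjoint subfamily greedily, in order of decreasing length. Every $E_j$ meets a selected $E_i$ with $\ell_i\ge\ell_j$, and then
$$
[s_j,s_j+\ell_j)\subset[s_i-2\ell_i,\ s_i+2\ell_i).
$$
Hence $\bigcup_jE_j$ contains at least $\frac14\sum_j\ell_j$ integers.

Apply this to the cycles with $\ell_j\le K$ and $2K\le s_j\le N$. Divide by $N$, and let first $N$ and then $K$ tend to infinity. The ergodic theorem gives
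$$
Q(u/8)\ge\frac{\gamma'}{4(2+\gamma')}\ge\frac1{12}\min(1,\gamma').
$$
With (2.12) and (2.13), this yields
\[
\oQ_0(u)\ge\tfrac1{12}\min(1,G(8u)). \tag{2.14}
\]
The lower estimate in (2.1) follows from (2.10), (2.11) and (2.14).

{\bf Step 7. The criterion.} Since $b^{-1}(t)\asymp t^2/L(t)$, the conditions (2.2) say that $J$, $V$ and $G$ are finite somewhere. If they hold, then $H(u)\to0$, and (2.1) gives $\oQ(u)\to0$.

If they fail, then $\oQ_0(u)\ge1/36$ for every $u$. We must combine the sequences that work for different $u$ into one.

We first need a symmetrization fact. Let $S'$ be an independent copy of $S$, and let $\widetilde M=\sup_n\|S(n)-S'(n)\|/b(n)$. For $\varepsilon<1/2$,
\[
\PP(\widetilde M>t)\le\varepsilon\quad\Longrightarrow\quad\PP(M>14t)\le\varepsilon. \tag{2.15}
\]
Indeed, by Fubini's theorem there are nonrandom $s_n$ such that the event $\{\|S(n)-s_n\|\le tb(n)\hbox{ for all }n\}$ has probability at least $1-\varepsilon$. It meets its own shift by $n$, so $\|s_{2n}-2s_n\|\le4tb(n)$. The ergodic theorem gives $s_n/n\to0$. Therefore
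$$
\|s_n\|\le2t\sum_{k\ge0}2^{-k}b(2^kn)\le13\,tb(n),
$$
which proves (2.15).

Take independent mixing sequences in $\cM(\Pi)$, indexed by $j\ge1$, with $\PP(M^{(j)}>14\cdot4^j)>1/40$. Let $\zeta$ be an independent Haar distributed 2-adic integer. At time $k$, output the first unused pair of the $j$th sequence, where $2^{j-1}$ is the exact power of two dividing $\zeta+k$. Among any $2^jn$ consecutive outputs, exactly $n$ come from sequence $j$. The output is stationary and has the required conditional laws.

It is also ergodic. Let $F_k$ be the shifts of a bounded function of $l$ consecutive outputs. The windows that use some sequence $j>j_0$ have density at most $l2^{-j_0}$. For the other windows, mixing gives ${\rm Cov}(F_k,F_{k'}\mid\zeta)\to0$ uniformly as $|k-k'|\to\infty$. So the averages of $F_k-\E(F_k\mid\zeta)$ tend to zero in $L_2$. Finally, $\E(F_k\mid\zeta)$ is a fixed function of $\zeta+k$, and the map $\zeta\mapsto\zeta+1$ is ergodic.

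Let $M$ be the supremum for the output. Let $M'$ be the same supremum after sequence $j$ is replaced by an independent copy. Subtracting the sums at the times $2^jn$, we get $\widetilde M^{(j)}\le2^j(M+M')$. By (2.15), $\PP(M>2^{j-1})>1/80$ for every $j$. The invariant event $\{M=\infty\}$ therefore has probability one. Theorem 2.1 is proved. $\Box$

{\bf Remark 2.1.} Let $\Pi=\delta_\mu$. A strategy over $\{\mu\}$ is a stopped random walk. Cutting it into pieces of $n$ steps gives $\E D\le(1+\E\tau/n)\,\E\|S(n)\|$. By Lemma 2.3, $G$ is finite somewhere if and only if $\E\|S(n)\|=O(b(n))$. So in this case (2.2) is exactly (1.2).

\section{Exponential estimates for a prescribed marginal.}

The constant $C_p$ in (2.1) is not uniform in $p$, so that estimate does not determine exponential tails. If we prescribe only a symmetric marginal law, the dependence on $p$ can be found.

Let $\mu\in\cP$. Denote by $\oQ_\mu(u)$ the supremum of $Q(u)$ over all stationary ergodic martingale difference sequences with marginal $\mu$. Write $[y]=(\delta_y+\delta_{-y})/2$. Let $\Pi_\mu$ be the law of $[\xi]$, and let $G_\mu$ be the function (1.3) for $\Pi_\mu$. It involves only the second differences
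$$
2\omega(U,[y])=\sup_x\,\big(U(x+y)+U(x-y)-2U(x)\big).
$$
Put $|\xi|_{p,\infty}=\sup_t t\,\PP(\|\xi\|>t)^{1/p}$.

{\bf Theorem 3.1.} {\it For every $\mu\in\cP$ and $u>0$,}
\[
\oQ_\mu(u)\le G_\mu(u/43)+\inf_{p\ge3}\Big(\frac Cu\sqrt{\frac p{L(p)}}\ |\xi|_{p,\infty}\Big)^p. \tag{3.1}
\]
{\it Suppose in addition that $\mu$ is symmetric. Then}
\[
\oQ_\mu(u)\ge\max\Big\{\tfrac1{12}\min(1,G_\mu(8u)),\ \ \sup_n2^{-n}\,\PP\big(\|\xi\|>ub(n)/n\big)\Big\}, \tag{3.2}
\]
{\it and for all $p\ge3$, with absolute constants,}
\[
\sup|M|_{p,\infty}\asymp\sqrt{\frac p{L(p)}}\ |\xi|_{p,\infty}+\sup_{u>0}u\min(1,G_\mu(u))^{1/p}. \tag{3.3}
\]
{\it The supremum on the left is over the sequences with marginal $\mu$. All of them obey the bounded LIL if and only if $\E\|\xi\|^2<\infty$ and $G_\mu(u)<\infty$ for some $u$.}

{\bf Proof. A.} Let $\phi$ and $U_n$ satisfy (1.4) at level $t$, and use the notation of Step 3. Since $-f_k(\xi_k)\le U_n(x_k-\xi_k)-U_n(x_k)$, we have $R_k\le2\omega(U_n,[\xi_k])$. Apply (1.5) to $\phi([\xi_k])$. Then (2.8) becomes
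$$
Q(43t)\le\int\phi\,d\Pi_\mu+\PP(Z>t).
$$
It remains to estimate $Z$.

Put $w_k=\frac12(\|\xi_k\|^2+\E_{k-1}\|\xi_k\|^2)$. For $p\ge3$ and any random variable $0\le\theta\le1$, rearrangement gives
$$
\E\,\theta\|\xi\|^2\le3|\xi|_{p,\infty}^2(\E\theta)^{1-2/p}.
$$
The same bound holds with $w_1$ in place of $\|\xi\|^2$. By (1.5),
\[
\PP(w^*>s^2)\le(\sqrt3\,|\xi|_{p,\infty}/s)^p. \tag{3.4}
\]
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(sN_m-s^2\sum_{k\le m}w_k)$ is a supermartingale for every real $s$; compare \cite{BT}. Hence
\[
\PP\Big(\exists m:\ |N_m|>z,\ \sum_{k\le m}w_k\le v\Big)\le2e^{-z^2/(4v)}. \tag{3.5}
\]

Let $K\ge2$ and $\delta^2=1/(8K)$. On $\{Z>5\lambda,\ w^*\le\delta^2\lambda^2\}$ we have $\|\xi_k\|\le\lambda b(k)$ for all $k$, so (2.7) holds. By the Cauchy--Schwarz inequality, $|N_m-N_\kappa|\le\sqrt2\,\delta\lambda m$. Thus the time $m$ in (2.7) exceeds $4K$. Apply (3.5) after time $\kappa$, with $z=\lambda b(n)$ and $v=2n\delta^2\lambda^2$. We get
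$$
\PP(Z>5\lambda)\le\varepsilon\,\PP(Z>\lambda)+\PP(w^*>\delta^2\lambda^2),
$$
where
$$
\varepsilon=2\sum_{n\in\D,\ n>K}e^{-KL(n)}\le Ce^{-(K-2)L(K)}.
$$
Take $K$ to be a large absolute multiple of $p/L(p)$. Then $\varepsilon\le5^{-p}/2$. As in Step 3, (3.4) gives $|Z|_{p,\infty}\le C\sqrt K\,|\xi|_{p,\infty}$. This proves (3.1).

{\bf B.} If $\mu$ is symmetric, the members of $\cM(\Pi_\mu)$ have marginal $\mu$. So the first bound in (3.2) is (2.14). For the second, draw $y$ from $\mu$ and take $\xi_k=\pm y$ with independent signs, redrawing $y$ rarely as in Step 4. The first $n$ signs are positive with probability $2^{-n}$, and then $M\ge n\|y\|/b(n)$. Relation (3.3) follows from (3.1) and from (3.2) with $n=\lfloor p\rfloor$.

{\bf C.} The two conditions in the last assertion are necessary by Theorem 2.1 for $\Pi_\mu$, since $\sigma([y])=\|y\|$. Conversely, Jensen's inequality gives $\int U(x-y)\,\nu(dy)\ge U(x)$, whence
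\[
\omega(U,\nu)\le2\int\omega(U,[y])\,\nu(dy). \tag{3.6}
\]
So every $\Pi$ with barycenter $\mu$ satisfies $G(2u)\le G_\mu(u)$. It also satisfies $\int\sigma^2d\Pi\le\E\|\xi\|^2$, and (2.2) follows. $\Box$

\section{LIL in 2-smooth spaces and in mixed Lebesgue spaces.}

{\bf 1. 2-smooth spaces.} The space $B$ is 2-smooth if, for some $K\ge1$,
$$
\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2,\qquad x,y\in B.
$$
Hilbert spaces and the spaces $L_s$, $2\le s<\infty$, are examples.

{\bf Theorem 4.1.} {\it Let $B$ be 2-smooth. The bounded LIL holds throughout $\cM(\Pi)$ if and only if}
$$
\E\frac{\|\xi\|^2}{L(1+\|\xi\|)}<\infty\qquad\hbox{and}\qquad
\E\sup_{\|f\|\le1}\int f^2\,d\nu_1<\infty.
$$

{\bf Proof.} The function $U(x)=(r^2+\|x\|^2)^{1/2}$ belongs to $\cU(r)$. By concavity of the square root and the Lipschitz property,
\[
2\omega(U,[y])\le\min(K^2\|y\|^2/r,\ 2\|y\|). \tag{4.1}
\]
By (1.1), $n\min(t^2/b(n)^2,\ t/b(n))\le b^{-1}(1+t)$ for all $n$ and $t\ge0$. Hence (3.6) shows that $G(1)\le2K^2\,\E\, b^{-1}(1+\|\xi\|)$. So the first condition in (2.2) implies the third. $\Box$

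{\bf Example 4.1.} Let $R$ be a positive integer-valued variable with $\E R^2=\infty$ and $\E R^2/L(R)<\infty$. Given $R=j$, let $\xi$ be uniform on the vectors $\pm je_i$, $1\le i\le j^2$, in $\ell_2$. The weak variance of $\xi$ is at most one, so its i.i.d. copies obey the bounded LIL. By Theorem 3.1, some stationary ergodic martingale difference sequence with the same marginal does not.

Thus, for the bounded LIL, the first question from \cite{Cu1} has a negative answer even in Hilbert space. Theorem 4.1 shows what must be changed: the weak variance has to be taken conditionally.

{\bf Example 4.2.} In a 2-smooth space, (4.1) gives
\[
G_\mu(u)\le\E\,(K^2\|\xi\|^2/u^2-1)_+. \tag{4.2}
\]
Let $\mu$ be symmetric, with $-\log\PP(\|\xi\|>t)\asymp t^\beta$ as $t\to\infty$, where $\beta>0$. Then $|\xi|_{p,\infty}=O(p^{1/\beta})$. Take $p$ in (3.1) and $n$ in (3.2) to be suitable multiples of $(u^2L(u))^{\beta/(\beta+2)}$. We obtain
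$$
-\log\oQ_\mu(u)\asymp(u^2\log\log u)^{\beta/(\beta+2)},\qquad u\to\infty.
$$
For comparison, \cite[Examples 2.1]{OS} states an upper bound with the smaller rate $u^{\beta/(\beta+1)}$, and for a larger norming sequence.

{\bf 2. Mixed Lebesgue spaces.} Let $\vec p=(p_1,\ldots,p_l)$, $1\le p_i<\infty$. Let $B=L_{\vec p}=L_{p_l}(\cdots(L_{p_1}))$ be built over separable $\sigma$-finite measures, with norm $|\cdot|_{\vec p}$. Here the convex functions can be replaced by square functions.

Define $G^\square(u)=\inf\int\phi\,d\Pi$, where the infimum is over the Borel functions $\phi:\cP\to[0,\infty]$ such that
\[
\E\Big|\Big(\sum_kY_k^2\Big)^{1/2}\Big|_{\vec p}\le u\,b\Big(\sum_k(1+\phi(\alpha_k))\Big) \tag{4.3}
\]
for every finite nonempty family of independent $Y_k$ with laws $\alpha_k\in\cP$. For laws $\alpha_k=[y_k]$, the left side is simply $|(\sum_ky_k^2)^{1/2}|_{\vec p}$.

{\bf Theorem 4.2.} {\it In $L_{\vec p}$ we have}
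$$
G^\square(C_{\vec p}\,u)\le G(u),\qquad G(C_{\vec p}\,u)\le G^\square(u).
$$
{\it Hence Theorems 2.1 and 3.1 hold with $G^\square$ in place of $G$, with constants that depend also on $\vec p$.}

{\bf Proof.} We use two known facts. First, for independent centered vectors, $\E|\sum Y_k|_{\vec p}$ is comparable to the left side of (4.3). This follows from symmetrization, the Khintchine--Kahane inequalities and Fubini's theorem.

Second, every strategy satisfies the decoupling inequality
$$
\E D\le C_{\vec p}\,\E\Big|\sum_{k\le\tau}Y_k'\Big|_{\vec p},
$$
where, given the whole run of the strategy, the $Y_k'$ are independent with laws $\alpha_k$. Indeed, this property holds on the line, does not depend on the order of the moment, and passes from a space $E$ to $L_s(E)$; see \cite[Section 1 and Theorem 4.1]{CV}.

Write $t=\sum_k(1+\phi(\alpha_k))$. Suppose that $\phi$ satisfies (1.4) and $t<\infty$, and choose $n\in\D\cap[t,2t)$. For independent $Y_k$, Lemma 2.3 gives $\E|\sum Y_k|_{\vec p}\le2ub(n)\le4ub(t)$. This is (4.3) at level $C_{\vec p}\,u$.

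Conversely, suppose that $\phi$ satisfies (4.3). By the two facts and (1.1), every strategy over $\{\phi<\infty\}$ with $\tau\ge1$ satisfies
$$
\E D\le C_{\vec p}\,u\,\E\, b(t)\le C_{\vec p}\,ub(n)(1+\E t/n),\qquad n\in\D.
$$
Lemma 2.3 then gives (1.4) at level $C_{\vec p}\,u$. $\Box$

{\bf Example 4.3.} The third condition in (2.2) cannot be replaced by the third condition in (1.2), even for bounded differences. In $\ell_1$, let $\xi$ take each of the values $\pm e_j$ with probability $\pi_j/2$, where
$$
\pi_j=\frac{c\,L'(j)^2}{L(j)(1+\log L(j))}\le\frac c{j^2}
$$
and $c$ is the normalizing constant. Every martingale difference sequence with this marginal satisfies
$$
\E\|S(n)\|\le\sqrt n\sum_{j\le n}\sqrt{\pi_j}+n\sum_{j>n}\pi_j=o(b(n)).
$$
In particular, the i.i.d. sequence obeys the LIL.

Suppose that some $\phi$, integrable with respect to $\Pi_\mu$, satisfies (4.3). Put $\psi_j=1+\phi([e_j])$, so that $\sum\pi_j\psi_j<\infty$. For positive integers $N_j$, indexed by a finite set,
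$$
\sum_j\sqrt{N_j}\le u\,b\Big(\sum_jN_j\psi_j\Big).
$$
Let $E_k=\{j:2^k\le L(j)<2^{k+1}\}$ and $K=\max E_k$. Let $w$ be the sum of $1/\psi_j$ over the $j\in E_k$ with $\psi_j\le K$. Taking $N_j=\lceil K^2/\psi_j^2\rceil$ for these $j$, we get $Kw\le uK\sqrt{2wL(2K^3)}$. The other $j\in E_k$ contribute at most one to $\sum1/\psi_j$. Hence $\sum_{j\in E_k}1/\psi_j\le C_u2^k$, and the Cauchy--Schwarz inequality gives
$$
\sum_k2^{-k}\Big(\sum_{j\in E_k}\sqrt{\pi_j}\Big)^2\le C_u\sum_j\pi_j\psi_j<\infty.
$$
But the $k$th term on the left has order $1/k$, a contradiction.

So there is a stationary ergodic martingale difference sequence in $\ell_1$ with
$$
\|\xi_k\|=1,\qquad\E\|S(n)\|=o(b(n)),\qquad\limsup_n\|S(n)\|/b(n)=\infty\quad\hbox{a.s.}
$$

\section{Concluding remarks.}

{\bf A. The meaning of necessity.} Condition (2.2) is necessary for the class $\cM(\Pi)$ as a whole. A particular sequence may obey the LIL without it. Theorem 2.1 says that no weaker sufficient condition can be stated in terms of $\Pi$ alone.

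{\bf B. Marginals that are not symmetric.} For an arbitrary $\mu\in\cP$, all stationary ergodic martingale difference sequences with marginal $\mu$ obey the bounded LIL if and only if (2.2) holds for every $\Pi$ with barycenter $\mu$. Symmetry reduces this family to the single law $\Pi_\mu$.

{\bf C. What is not covered.} The upper estimates remain valid for the larger normings $\sqrt n\,L(n)^r$, $r>1/2$, considered in \cite{OS}. The lower estimates and the criterion are proved only for $r=1/2$. We have not characterized the laws $\Pi$ for which every member of $\cM(\Pi)$ obeys the compact LIL.

\end{document}
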